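# ATTAINABILITY AND RANDOM LIMIT DYNAMICS FOR URN MODELS AND STOCHASTIC APPROXIMATION AT A CUSP ROOT

Claude

*Autonomous unpublished manuscript*

**Key Words:** generalized urn scheme, stochastic approximation, attainability, conditional limit theorems, excursions.

## ABSTRACT

We study urn schemes with three or more colors, and Robbins–Monro procedures with steps $1/n$ and bounded nondegenerate noise, near a cusp root. This is an isolated singular point at which the mean field is asymptotically homogeneous of degree $\gamma\in(0,1)$. The root need not be stable. We assume that the flow induced on the sphere of directions satisfies Axiom A, strong transversality and a non-criticality condition. These assumptions are generic for three and four colors.

The root can be a limit if and only if the time which the homogeneous differential equation needs to reach it is integrable over the initial direction. In that case a conditional limit theorem holds with the rate $n^{-1/(1+\gamma)}$. Otherwise convergence has probability zero, even if almost every solution of the equation reaches the root in finite time.

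For a class of these unattainable roots, in which solutions leave along finitely many unconnected rays and one ray dominates, we identify the local limit dynamics in logarithmic time. It is random: a Poisson succession of infinitely many deterministic loops, whose law does not depend on the noise.

## 1 MOTIVATION AND FORMULATION OF THE PROBLEM

Let $d+1\ge3$ technologies compete for a growing market. Each new customer chooses technology $i$ with probability $f_i(x)$, where $x$ is the vector of current market shares. This is the generalized urn scheme of [1, 14]. Suppose that $f(\Theta)=\Theta$, and that customers are so sensitive near $\Theta$ that an imbalance of size $r$ changes their choice probabilities by an amount of order $r^\gamma$, with $\gamma<1$.

With two technologies, an imbalance is either corrected or amplified. With three, it may first grow, then pass to another competitor, and finally disappear. We ask whether the market can lock into such a state, how fast it does so, and what happens if it cannot.

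After moving $\Theta$ to the origin, the shares follow a Robbins–Monro recursion in $\mathbf R^d$,

$$X_{n+1}=X_n+\frac1n\,[F(X_n)+\xi_{n+1}],\tag{1.1}$$

where the $\xi_n$ are martingale differences for a filtration $(\mathcal F_n)$. We suppose that $F$ is close near $0$ to a field $h$ with $h(cx)=c^\gamma h(x)$ for $c>0$. Throughout,

$$d\ge2,\qquad 0<\gamma<1,\qquad q=1-\gamma,\qquad \beta=\frac1{1+\gamma}.$$

For $\theta$ in the unit sphere $\mathbb S$ put $\rho(\theta)=\langle h(\theta),\theta\rangle$ and $b(\theta)=h(\theta)-\rho(\theta)\theta$. Let $\varphi_t$ be the flow of $b$ on $\mathbb S$, and let $S_t(\theta)=\int_0^t\rho(\varphi_s\theta)\,ds$. As in [10], the solution of $\dot x=h(x)$ starting at $\theta$ is a time change of $e^{S_t(\theta)}\varphi_t\theta$. It reaches the root at the *settling time*

$$\mathcal T(\theta)=\int_0^\infty e^{qS_t(\theta)}\,dt\in(0,\infty].\tag{1.2}$$

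For smooth $F$, an accessible stable root is a limit with positive probability, or *attainable* [3], while a linearly unstable root is not [22, 25]. One-dimensional touchpoints are treated in [23]. Limit laws at stable non-smooth roots on the line were found by Kersting [17] and, for cusps with $1/2<\gamma<1$, by Kaniovski and Pflug [16]. The latter paper, which obtained the rate $n^{-\beta}$ conditionally on the limit, is our starting point. In several dimensions, asymptotic normality is known along smooth active manifolds [7]. The examples in [18, 19] show that the smooth avoidance theorems can fail for subgradient methods. The general theory of [4] shows that the process follows solutions of $\dot x=F(x)$, but it does not choose among the many solutions through a cusp.

Two lines of work on diffusions are also close. Herzog and Mattingly [13] showed that noise stabilizes planar polynomial flows by pushing the state off an outgoing ray and onto a returning loop. The same mechanism operates here. The selection of solutions by small noise at a repelling singular point was studied in [2, 8, 24].

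We prove two theorems. The first assumes that $\varphi_t$ is hyperbolic and non-critical in the sense of Section 2. It shows that the root can be a limit exactly when

$$\int_{\mathbb S}\mathcal T(\theta)\,d\theta<\infty,\tag{1.3}$$

and it gives the conditional limit law. Informally, the noise keeps restarting the equation in a random direction at distance $n^{-\beta}$ from the root. If the resulting loops have finite mean duration, each takes a negligible share of the elapsed time. If the mean is infinite, some loops reach macroscopic size.

The second theorem describes these macroscopic loops when they start along a dominant outgoing ray. The limit path returns to the root infinitely often in every initial time interval, but spends no time there. We know of no published version of either result.

## 2 LIMIT THEOREMS FOR THE ROBBINS–MONRO PROCEDURE AT A CUSP ROOT

We assume that $h$ is $C^3$ off the origin and satisfies the following hypothesis.

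**(H)** The flow $\varphi_t$ satisfies Axiom A, and the stable and unstable manifolds of any two nonwandering orbits are transversal.

Every Morse–Smale flow satisfies (H). We use the following standard consequences [12].

- The nonwandering set is a finite union of transitive hyperbolic basic sets $\Omega_1,\dots,\Omega_l$. On each, the tangent space splits as $E^u\oplus E^{cs}$, where $E^{cs}$ is spanned by the stable space and $b$.
- Every tangent vector of $\mathbb S$ is the sum of a vector whose forward images are bounded and a vector whose backward images decay at a fixed exponential rate.
- With a suitable numbering, there are compact sets $\emptyset=V_0\subset\dots\subset V_l=\mathbb S$ with $\varphi_{-t}V_i\subset\operatorname{int}V_i$ for $t>0$. The set $\Omega_i$ lies in the interior of $V_i\setminus V_{i-1}$ and is the largest invariant set in its closure.

Define the pressures

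$$P_i(p)=\sup_\nu\Big\{H(\nu)+\int(p\rho-j^u)\,d\nu\Big\}.$$

Here $\nu$ ranges over the invariant probabilities on $\Omega_i$, $H$ is entropy, and $j^u$ is the infinitesimal rate of volume expansion on $E^u$. Each $P_i$ is continuous, and $P_i(0)\le0$ [5].

We first prove three deterministic lemmas. Identify a pair $z=(u,s)$, where $u\in\mathbf R^d\setminus\{0\}$ and $s\in\mathbf R$, with the point $(u/|u|,\ln|u|,s)$ of $M=\mathbb S\times\mathbf R^2$. Distances and derivatives on $M$ refer to the product metric. Put

$$\Phi(\theta,\ln|u|,s)=(\varphi_1\theta,\ \ln|u|+S_1(\theta),\ s).$$

An *$\alpha$-chain* is a sequence of points $z_i$ and linear maps $A_i:T_{z_i}M\to T_{z_{i+1}}M$ such that $(z_{i+1},A_i)$ is within $\alpha$ of $(\Phi z_i,D\Phi(z_i))$. The first lemma adapts Mañé's dual form of transversality [20].

**Lemma 2.1.** There are $\eta,\alpha,c>0$ such that, for every two-sided $\alpha$-chain and every square-summable sequence $\lambda_i\in T_{z_i}M$,

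$$\sum_i|\lambda_i-e^{-\eta}A_i^*\lambda_{i+1}|^2\ge c\sum_i|\lambda_i|^2.\tag{2.1}$$

If $\lambda_i=0$ for $i\le0$, the $s$-component of the term $i=0$ may be omitted on the left.

**Proof.** Take $\eta$ smaller than the backward decay rate above. Suppose that $\lambda_i=e^{-\eta}A_i^*\lambda_{i+1}$ has a bounded solution along a true orbit. For every tangent vector $v$, the number $\langle\lambda_i,e^{-\eta i}D\Phi^iv\rangle$ does not depend on $i$. Letting $i\to\infty$ shows that $\lambda$ has no components along $\mathbf R^2$. Letting $i\to\pm\infty$ then shows that $\lambda_0$ annihilates both summands of every tangent vector of $\mathbb S$. Hence $\lambda=0$.

Consequently, for some $N$, all solutions along true orbits satisfy $|\lambda_0|\le(|\lambda_{-N}|+|\lambda_N|)/8$. Otherwise take counterexamples with $|\lambda_0|=1$ and $N\to\infty$. If $\max_{|i|\le N}|\lambda_i|$ stays bounded, pass to a limit. If not, the maximum is attained ever farther from the endpoints, so recenter there, normalize and pass to a limit. Both cases produce a bounded nonzero solution.

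For an $\alpha$-chain put $g_i=\lambda_i-e^{-\eta}A_i^*\lambda_{i+1}$. For small $\alpha$, continuity gives

$$|\lambda_i|\le\tfrac14(|\lambda_{i-N}|+|\lambda_{i+N}|)+C\sum_{|j-i|\le N}|g_j|.$$

Taking $\ell^2$ norms proves (2.1).

Finally, the $s$-components satisfy $\lambda_i^s=e^{-\eta}\lambda_{i+1}^s+g_i^s+O(\alpha|\lambda_{i+1}|)$. If $\lambda_0=0$, this gives $|g_0^s|\le C\|(g_i)_{i\ge1}\|+C\alpha\|\lambda\|$. The last assertion follows after decreasing $\alpha$ and $c$. ∎

Let $B(\delta)$ be the ball of radius $\delta$ about $0$ in $\mathbf R^d$. Given constants $C_0,c_0$, call a map $\psi:B(\delta)\to\mathbb S$ *standard* if $\|\psi\|_{C^2}\le C_0$ and

$$|D\psi(0)^*\lambda|\ge c_0|\lambda|$$

whenever $\bar\theta$ is a nonwandering point within $c_0$ of $\psi(0)$ and $\lambda\in T_{\bar\theta}\mathbb S$ is orthogonal to $E^{cs}$. These maps play the role of the standard pairs of hyperbolic dynamics (compare [9]).

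Given maps $G_0,\dots,G_{m-1}$ of $M$ and a number $s$, put $z_0(y)=(y,s)$ and $z_{i+1}(y)=G_i(z_i(y))$. Define

$$\Delta(y,y')^2=\sum_{i=0}^me^{2\eta(m-i)}\operatorname{dist}(z_i(y),z_i(y'))^2.$$

**Lemma 2.2.** There are $\alpha,C_0,c_0,C>0$ such that the following holds for all small $\delta$, uniformly in $m\ge0$. Suppose that each $G_i$ is $\alpha$-close to $\Phi$ in $C^2$ on the unit ball about $z_i(y)$. Then there is a chart $\chi:B(\delta)\to\mathbf R^d$ with $\chi(0)=y$ such that:

(i) $\chi$ is 2-bi-Lipschitz for $\Delta$, and its image contains the $\Delta$-ball of radius $\delta/2$ about $y$;

(ii) $\ln|\det D\chi|$ and the metric tensor of $\Delta$ in this chart are $C$-Lipschitz;

(iii) the map sending $v$ to the direction of $z_m(\chi(v))$ is standard.

**Proof.** Write $G_i$ as $\hat G_i$ in exponential coordinates centered at $z_i(y)$ and $z_{i+1}(y)$. After the $i$-th coordinate is multiplied by $e^{\eta(m-i)}$, nearby orbits are the zeros of

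$$\mathcal E(x)_i=x_{i+1}-e^{\eta(m-i-1)}\hat G_i(e^{-\eta(m-i)}x_i),\qquad 0\le i<m.$$

Here $x=(x_0,\dots,x_m)$, and $x_0$ has no $s$-component. In Euclidean norms, $D\mathcal E$ and $D^2\mathcal E$ are bounded independently of $m$. Extend the chain in both directions by true orbits. Lemma 2.1 then shows that $D\mathcal E(0)$ has a uniformly bounded right inverse. Its kernel $\mathcal K$ has dimension $d$.

By the implicit function theorem, the zeros of $\mathcal E$ in a ball of fixed radius form a graph over $\mathcal K$, tangent to $\mathcal K$ at $0$ and bounded in $C^2$. This defines $\chi$. It also proves (i), the assertion about the metric and the $C^2$ bound in (iii).

The map $x\mapsto(x_0,\mathcal E(x))$ is triangular with Jacobian one. Hence, on the graph, $v\mapsto x_0$ has Jacobian $|\det(D\mathcal E(x)|_{\mathcal K^\perp})|^{-1}$. The trace norm of $D\mathcal E(x)-D\mathcal E(x')$ is at most

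$$C\sum_ie^{-\eta(m-i)}|x_i-x_i'|\le C|x-x'|.$$

Since $D\mathcal E|_{\mathcal K^\perp}$ has a bounded inverse, (ii) follows.

For (iii), let $\bar\theta$ and $\lambda$ be as in the definition of a standard map. This time, continue the chain beyond $m$ along the orbit of $\bar\theta$. For $j\ge1$ put $\lambda_{m+j}=e^{\eta j}(D\varphi_j(\bar\theta)^*)^{-1}\lambda$. This sequence decays exponentially, because $\lambda\perp E^{cs}$. Apply Lemma 2.1 with arbitrary $\lambda_1,\dots,\lambda_m$ and with $\lambda_i=0$ for $i\le0$. It shows that $(0,\dots,0,\lambda)$, with $\lambda$ transported to $z_m$, lies at distance at least $c|\lambda|$ from the range of $D\mathcal E(0)^*$. That range is $\mathcal K^\perp$, so the distance equals $|D\psi(0)^*\lambda|+O(c_0|\lambda|)$. Take $c_0$ small. ∎

By (i) and (ii), $\Delta$-balls of radius $\delta/8$ have comparable volumes when their centers are within $\delta/8$ of each other. For a nonnegative function of $y$, let a bar denote its mean over the ball of this radius about $y$, and a plus sign its supremum there. Fubini's theorem gives

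$$\int Wf\,dy\le C\int W^+\bar f\,dy,\qquad\int W\bar f\,dy\le C\int W^+f\,dy,\tag{2.2}$$

provided that Lemma 2.2 applies wherever $W^+>0$.

The next lemma is a form of the Bowen–Ruelle volume estimate [5].

**Lemma 2.3.** For small $\delta$, each $\Omega_i$ has arbitrarily small open neighborhoods $N_i$ with the following property. For all $p$, all $\zeta>0$ and every neighborhood $N'$ of $\Omega_i$, all large integers $T$ satisfy

$$\int_{B(\delta)}e^{pS_T(\psi(v))}\,\mathbf 1\{\varphi_j\psi(v)\in N_i,\ 0\le j\le T\}\,dv\le e^{(P_i(p)+\zeta)T}\tag{2.3}$$

for every standard $\psi$, and

$$\int_{B(\delta/16)}e^{pS_T(\psi(v))}\,\mathbf 1\{\varphi_T\psi(v)\in N'\}\,dv\ge e^{(P_i(p)-\zeta)T}\tag{2.4}$$

for every standard $\psi$ with $\psi(0)\in N_i$.

**Proof.** We may assume that $\psi(0)$ is within $c_0$ of some $\bar\theta\in\Omega_i$. Slice the ball by translates of $D\psi(0)^*(E^{cs}(\bar\theta)^\perp)$. For small $\delta$, each slice is mapped with bounded distortion onto a disc $D$ which is a graph over $E^u$ with bounded slope. It suffices to prove the estimates on these discs, using only slices near the center for (2.4).

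Fix a small $\epsilon>0$, and extend $j^u$ continuously to a neighborhood of $\Omega_i$. Consider an orbit segment of length $T$ which starts on $D$ and stays near $\Omega_i$. By invariance of the unstable cones, the part of $D$ that follows it within $\epsilon$ is mapped by $\varphi_T$ into a single unstable graph of size $O(\epsilon)$. It covers such a graph of size comparable to $\epsilon$ if the segment starts away from $\partial D$. The volume of this part is therefore at most, and in the second case also at least,

$$\exp\Big(-\int_0^Tj^u\,dt\pm\zeta T/4\Big),$$

once $\epsilon$ is small and $T$ is large.

For (2.3), cover by the parts belonging to a maximal $(T,\epsilon)$-separated set of segments. In the proof of the variational principle [27, Theorem 9.10], the growth rate of the resulting sum of $\exp\int_0^T(p\rho-j^u)\,dt$ is bounded by $H(\nu)+\int(p\rho-j^u)\,d\nu$, where $\nu$ is a limit of averages along the segments. Since $\Omega_i$ is isolated, $\nu$ is carried by $\Omega_i$. This proves (2.3).

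For (2.4), take $N_i$ so small that the central part of $D$ meets the local stable manifold of an orbit in $\Omega_i$. Transitivity and the inclination lemma give a time $t_1$, uniform in $D$, with the following property. For each $\theta\in\Omega_i$, some $\varphi_tD$ with $t\le t_1$ contains a disc as close as we prescribe to the local unstable disc of $\theta$. Now take a $(T,3\epsilon)$-separated subset of $\Omega_i$ whose weighted sum nearly attains the pressure. The corresponding parts of $D$ have bounded overlap, because parts with nearly equal entrance times $t$ are disjoint. At time $T$ they lie in $N'$. Adding their contributions proves (2.4). ∎

**Theorem 2.1.** Assume that the following conditions hold, the first two in a neighborhood of $0$.

1. $F(0)=0$, $F$ is $C^3$ off $0$, and $\|D^j(F-h)(x)\|=O(|x|^{\gamma+\nu-j})$ for $0\le j\le3$ and some $\nu>0$.
2. The $\xi_n$ are uniformly bounded, and $\mathbf E[\xi_{n+1}\xi_{n+1}^*|\mathcal F_n]=\Sigma(X_n)$. The function $\Sigma$ is continuous, $\Sigma(0)$ is positive definite, and off $0$ it is $C^2$ with $\|D^j\Sigma(x)\|=O(|x|^{-j})$ for $j=1,2$.
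3. (H) holds.
4. $P_i(q)\ne0$ for every $i$.

Then (1.3) is equivalent to $\max_iP_i(q)<0$, and the following alternative holds.

(a) If (1.3) holds, then for every $R$,

$$\mathbf P\{X_j\to0\mid\mathcal F_n\}\to1\quad\text{uniformly on }\{|X_n|\le Rn^{-\beta}\}.$$

Moreover, the diffusion

$$dU=h(U)\,dt+\Sigma(0)^{1/2}dW\tag{2.5}$$

has a unique stationary law $\pi$, and for every bounded continuous $f$,

$$\lim_{n\to\infty}\mathbf E[f(n^\beta X_n);\ X_j\to0]=\pi(f)\,\mathbf P\{X_j\to0\}.$$

(b) If (1.3) fails, then $\mathbf P\{X_j\to0\}=0$.

Conditions 1 and 2 allow lattice noise, as urns require. Conditions 3 and 4 involve only $h$ and do not require the root to be stable. Adding a constant $c$ to $\rho$ adds $qc$ to every $P_i(q)$, so condition 4 excludes only finitely many such shifts. For $d=2,3$, Peixoto's theorem [21] therefore shows that conditions 3 and 4 hold on an open dense set of fields $h$.

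**Proof.** We sample the process in blocks and prove an averaging inequality for the sampled chain. Lemma 2.3 then gives either contraction or growth near each basic set. The constants are chosen in the following order: $\delta$ and the $N_i$, a large integer $T$, a large $L$ and a small $\varepsilon_0$, and finally a large starting time $n_0$.

*Step 1. The block chain.* Put $U(s)=e^{\beta s}X_{\lceil e^s\rceil}$. In the time scale $t=e^{\beta qs}/(\beta q)$, the drift and covariance of $U$ converge locally uniformly to those of (2.5), and the jumps vanish. The martingale problem for (2.5) is well posed. Hence $U$, started late in a bounded set, is approximated in law by (2.5) on bounded $t$-intervals, uniformly in the starting point [26, Chapter 11].

Let $\Lambda_t$ be the flow of $|x|^qF(x)$. The solution $x(t)$ of $\dot x=F(x)$ travels from $x$ to $\Lambda_1x$ in time

$$\tau=\int_0^1|\Lambda_tx|^q\,dt\asymp|x|^q.$$

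Let $J_t$ be the derivative of its solution map from time $t$ to time $\tau$. For $z=(u,s)$ and $x=e^{-\beta s}u$, put

$$g(z)=e^{\beta(s+\tau)}\Lambda_1x,\qquad\sigma(z)^2=e^{2\beta\tau}|x|^{-q}\int_0^\tau e^{-t}J_t\Sigma(x(t))J_t^*\,dt.$$

Keep these definitions for $|x|\le\varepsilon_0$. For $|x|\ge2\varepsilon_0$, let $g$ be the $u$-component of $\Phi$, and let $\tau=\varepsilon_0^q$ and $\sigma=I$. In between, interpolate by a smooth function of $|x|/\varepsilon_0$. By conditions 1 and 2, the map $G(z)=(g(z),s+\tau(z))$ tends to $\Phi$ in $C^2(M)$ as $\varepsilon_0\to0$. The matrices $\sigma$ and $\sigma^{-1}$ stay bounded in $C^2$.

Define $z_k=(Y_k,s_k)$ recursively, starting from $s_0=\ln n_0$ and $Y_0=U(s_0)$. Write

$$r_k=\max(|Y_k|,1),\qquad\ell_k=e^{-\beta s_k}r_k,$$

and let $\theta_k$ be the direction of $Y_k$. Put $s_{k+1}=s_k+\tau(z_k)$ if $|Y_k|\ge1$, and $s_{k+1}=s_k+\ell_k^q$ otherwise. Using independent randomization, choose $Y_{k+1}$ uniformly in the ball about $U(s_{k+1})$ of radius $\max(|U(s_{k+1})|,1)^{q/2-1/10}$. For $|Y_k|\ge1$, define $Z_k$ by

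$$Y_{k+1}=g(z_k)+r_k^{q/2}\sigma(z_k)Z_k.\tag{2.6}$$

The *exit* is the first $k$ with $\ell_k>\varepsilon_0$. From then on we detach the chain from $X$. It follows (2.6) with standard normal $Z_k$ if $|Y_k|\ge1$, and otherwise $Y_{k+1}$ is standard normal.

Conditionally on the past $\mathcal G_k$, the chain has the following properties.

(A) $s_{k+1}-s_k\asymp\min(\ell_k,\varepsilon_0)^q$, and $\mathbf E[r_{k+1}^m|\mathcal G_k]\le C_mr_k^m$ for every $m\ge0$.

(B) For large $r_k$, the density of $Z_k$ on $\{|Z|\le3\ln r_k\}$ is the standard normal density times $\exp O(r_k^{-1/20})$. Also $\mathbf P\{|Z_k|>\ln r_k|\mathcal G_k\}\le C_mr_k^{-m}$ for every $m$.

(C) Fix $R$ and a vector $u$ of large norm. If $r_k\le R$ and $s_k$ is large, then $|Y_{k+1}-u|\le|u|^{q/2}$ with probability at least $c(R,u)>0$.

After the exit these are immediate. Before it, (C) follows from the diffusion approximation.

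For (A) and (B), drop the index $k$ and put $\zeta=r^{-(1+\gamma)/2}$. The block contains at least $c\zeta^{-2}$ steps, and the sum of their squared sizes is of order $(\ell\zeta)^2$. Since $|F(x)|\le C\ell^\gamma(1+|x|/\ell)$, the inequalities of Azuma and Gronwall prove (A).

Call an event negligible if its probability is at most $C\exp(-r^c)$. Outside a negligible event, the same inequalities keep $X$ within $C\ell\zeta^{0.9}$ of the solution started at $e^{-\beta s_k}Y_k$. Taylor expansion along this solution gives

$$r^{-q/2}\sigma^{-1}\,[U(s_{k+1})-g(z_k)]=a+\mathcal M+O(\zeta^{0.8}).$$

Here $a=O(r^{-1/10})$ is $\mathcal G_k$-measurable and comes from the previous randomization. The term $\mathcal M$ is a sum of $N\ge c\zeta^{-2}$ martingale differences bounded by $CN^{-1/2}$. Outside a negligible event, their conditional covariances add up to $I+O(\zeta^{0.9})$.

We couple $\mathcal M$ to a normal vector by martingale embedding, as in [11]. Generate each step from a fresh Brownian increment, and interpolate by conditional expectations. This gives a continuous martingale. The increments of its bracket, multiplied by $N$, have a uniformly bounded conditional exponential moment. By Bernstein's inequality, the final bracket is within $\zeta^{0.8}$ of $I$ outside a negligible event.

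Stop the martingale if an eigenvalue of its bracket reaches $1+2\zeta^{0.8}$. Then add a conditionally normal vector which brings the bracket to $(1+2\zeta^{0.8})I$. A continuous martingale with deterministic final bracket has a normal final value. Thus, outside a negligible event, $\mathcal M$ is within $O(\zeta^{0.3})=O(r^{-0.15})$ of a standard normal vector.

In these units the randomization has radius of order $r^{-0.1}$, and this radius varies by a relative amount $O(r^{-1/2})$ across one ball. The density of $Z_k$ at a point is therefore bounded above and below by normal probabilities of two balls about that point, divided by the volume of the randomization ball. Their radii differ by a factor $1+O(r^{-0.05})$. On $\{|Z|\le3\ln r\}$ the negligible events do not affect this estimate. This proves (B).

We also note that (A) implies

$$e^{\beta qs_k}\ge e^{\beta qs_0}+ck.\tag{2.7}$$

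*Step 2. The averaging inequality.* Call step $i$ *good* if $r_i\ge L$ and $|Z_i|\le\ln r_i$, and *bad* otherwise. A good step is as close to a step of $\Phi$ as we wish, by the choice of $L$ and $\varepsilon_0$. Declare step $-1$ bad, with $r_{-1}=r_0$. Put $K=2/\eta$. Call $k$ *regular* if no bad step $i<k$ satisfies

$$k-i\le K\ln\max(r_i,r_{i+1})+2.\tag{2.8}$$

For nonnegative Borel functions on $\mathbb S$, write $f_1\prec f_2$ if one of the inequalities

$$\int_{B(\delta)}f_1\circ\psi\,dv\le f_2(\psi(0)),\qquad f_1(\psi(0))\le\int_{B(\delta/16)}f_2\circ\psi\,dv$$

holds for all standard $\psi$. For $W\ge0$ on $M$, let $W^+(z)$ be its supremum on the open unit ball about $z$. We claim that $f_1\prec f_2$ implies

$$\mathbf E[W(z_k)f_1(\theta_k);\ k\text{ regular}]\le C\,\mathbf E[W^+(z_k)f_2(\theta_k)],\tag{2.9}$$

with $C$ independent of $k$, $T$, $L$ and $\varepsilon_0$.

For $t\in[0,1]$, let $j$ be the largest index below $k$ with $k-j\ge K\ln r_j+t$. If $k$ is regular, such a $j\ge0$ exists, and the steps $j,\dots,k-1$ are good. Thus one of the events

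$$E_j(t)=\{\text{steps }j,\dots,k-1\text{ are good};\ k-j\ge K\ln r_j+t;\ k-i<K\ln r_i+t\text{ for }j<i<k\}$$

occurs. Condition on $\mathcal G_j$, and fix the values of $Z_{j+1},\dots,Z_{k-1}$. By (2.6), the path is then a function of $y=Y_{j+1}$, and Lemma 2.2 applies to it on and near $E_j(t)$.

Move $y$ by a $\Delta$-distance at most $\delta'\le\delta$ from a point of $E_j(t)$. There are three effects to control.

First, $r_i\ge ce^{(k-i)/K}$ for $j<i<k$ on both paths, so $\sum_{j\le i<k}r_i^{-1/20}$ is bounded. By (B), the joint density of $Z_j,\dots,Z_{k-1}$ on both paths is within a constant factor of the product normal density.

Second, $Z_j$ changes by at most $C\delta'r_je^{-\eta(k-j)}\le C\delta'/r_j$. Its normal density changes by a factor $e^{O(\delta')}$.

Third, the new path belongs to the event

$$E_j^+(t)=\{k-j\ge K\ln r_j+t;\ \ k-i<K\ln r_i+t+K\delta'e^{-\eta(k-i)}\text{ for }j<i<k\}.$$

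If a path belongs to both $E_j^+(t)$ and $E_{j'}^+(t)$ with $j'<j$, then $t$ lies in an interval of length $K\delta'e^{-\eta(k-j)}$ determined by $r_j$. Hence every path satisfies

$$\int_0^1\sum_j\mathbf 1_{E_j^+(t)}\,dt\le1+C\delta'.\tag{2.10}$$

Now apply (2.2) to the integral over $y$. By Lemma 2.2, the first form of $f_1\prec f_2$ bounds the ball mean of $f_1(\theta_k)$ by $Cf_2(\theta_k)$. The second form bounds $f_1(\theta_k)$ by $C$ times the ball mean of $f_2(\theta_k)$. In either case,

$$\mathbf E[Wf_1;E_j(t)]\le C\,\mathbf E[W^+f_2;E_j^+(t)].$$

Sum over $j$, integrate over $t$ and use (2.10). This proves (2.9).

*Step 3. Basic sets of negative pressure.* For $p>0$ we use two pairs of weights:

$$\text{(I)}\quad w_k=r_k^p,\qquad\bar w_k=1;$$

$$\text{(II)}\quad w_k=e^{-|s_k-s_*|}\min(\ell_k,\varepsilon_0)^p,\qquad\bar w_k=e^{-|s_k-s_*|-\beta ps_k},$$

where $s_*\ge s_0$. In both cases $\bar w_k\le w_k\le\bar w_kr_k^p$, and the logarithms of the weights are Lipschitz functions of $z_k$. In case (II), put $\varepsilon_1=e^{-CT}\varepsilon_0$, with $C$ so large that $3T$ good steps cannot increase $\ell$ from order $\varepsilon_1$ to $\varepsilon_0$. Let $O_k=\mathbf E[w_k;\ell_k\ge\varepsilon_1]$. In case (I), let $O_k=0$.

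By (A), (B) and the Cauchy–Schwarz inequality,

$$\mathbf E[\max(r_i,r_{i+1})^m;\ i\text{ bad}\mid\mathcal G_i]\le C_m\qquad(i\ge0).\tag{2.11}$$

Under (2.8), any fixed exponential of $k-i$ is bounded by a constant times a power of $\max(r_i,r_{i+1})$. Using (A) between $i+1$ and $k$, we obtain, for every $m\ge0$,

$$\mathbf E[\bar w_kr_k^m;\ k\text{ not regular}]\le C_m\mathcal R_k,\qquad\mathcal R_k=e^{-k}\bar w_0r_0^{C_m}+\sum_{i<k}e^{-(k-i)}\mathbf E\bar w_i.\tag{2.12}$$

Here and below we condition on the initial state.

Put $\mu_k(V)=\mathbf E[w_k;\theta_k\in V]$. Along a good step, $\theta_{k+1}\in V_i$ implies $\theta_k\in V_i$. Choose neighborhoods $N_i'$ of $\Omega_i$ whose closures lie in $N_i$. By compactness there is $t_0$, independent of $T$, such that $\theta_k\in N_i'$ whenever good steps keep the direction in $V_i\setminus V_{i-1}$ from $k-t_0$ to $k+t_0$.

Suppose that $P_i(p)<0$. We claim that for $k\ge t_0$,

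$$\mu_{k+T+t_0}(V_i)\le\tfrac12\mu_k(V_i)+C\big[\mu_{k-t_0}(V_{i-1})+O_k+\mathcal R_{k+T+t_0}\big].\tag{2.13}$$

Paths with a bad step between $k-t_0$ and $k+T+t_0$, or with $k$ not regular, contribute to the last term, by (2.11) and (2.12). Other paths with $\theta_{k-t_0}\in V_{i-1}$, or with $\ell_k\ge\varepsilon_1$ in case (II), contribute to the two preceding terms.

On the remaining paths, $\varphi_j\theta_k\in N_i$ for $0\le j\le T$, and $w_{k+T+t_0}\le Cw_ke^{pS_T(\theta_k)}$ with $C$ independent of $T$. For small $\delta$ and $N_i$, (2.3) gives

$$e^{pS_T}\mathbf 1\{\varphi_j\theta\in N_i,\ 0\le j\le T\}\prec e^{-cT}\mathbf 1_{V_i}.$$

By (2.9), these paths contribute at most $Ce^{-cT}\mu_k(V_i)$. A large $T$ proves (2.13).

*Step 4. All pressures negative.* Suppose that $P_i(q)<0$ for all $i$.

First apply the argument for (2.13) to true orbits of $\Phi$, with weight $|u|^q$ and initial density proportional to $e^{-2|\ln|u||}$ on $\mathbb S\times\mathbf R$. Here (2.9) follows directly from (2.2), and there are no error terms. Induction on $i$ shows that $\int e^{qS_k}d\theta$ decays exponentially in $k$. Thus (1.3) holds.

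Next choose $p>q$ with all $P_i(p)<0$, and use the weights (I). Induction on $i$ in (2.13) gives

$$\mathbf Er_k^p\le C+Ce^{-ck}r_0^C.\tag{2.14}$$

By (2.7), and because $p>q$, the sum $\sum_k\mathbf E\ell_k^p$ is finite. For bounded $r_0$ it tends to zero as $n_0\to\infty$. Within block $k$, the process $X$ moves by at most $C\ell_k^q$. Hence $X_n\to0$ almost surely on the event $\mathcal N$ that there is no exit, and $\mathbf P(\mathcal N)\to1$ for bounded $r_0$. This is the first assertion of (a).

Estimate (2.14) also holds conditionally from any stopping time. After $\lceil C(1+\ln r_0)\rceil$ blocks, the $p$-th moment of the radius is bounded by a constant. So the radius is then below a fixed $R_0$ with probability at least $1/2$. Repeat this trial. The number of trials has a geometric tail, and their lengths after the first have a bounded exponential moment. Thus the number $k_1\ge1$ of blocks until the next visit to $\{r\le R_0\}$ is finite. For $r_0\le R_0$, it has bounded moments of all orders.

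In the time scale $t$ of (2.5), this wait lasts at least $c$ and at most $C\sum_{k<k_1}r_k^q$. For $r_0\le R_0$ and $1<1+\epsilon<p/q$, the inequalities of Minkowski and Hölder give

$$\Big\|\sum_{k<k_1}r_k^q\Big\|_{1+\epsilon}\le\sum_k\|r_k^q\|_{p/q}\,\mathbf P\{k_1>k\}^{c}\le C.$$

Decompose according to the unit time interval containing the last visit before $t-2A$. For $A\ge1$ we get

$$\mathbf P\{\text{no visit in }[t-2A,t-A]\}\le\mathbf P\{\text{no visit by }t-2A\}+CA^{-\epsilon}.\tag{2.15}$$

Start a solution of (1.1) at $X_{n_0}=0$, and let $n_0\to\infty$. By (2.15) and the diffusion approximation, the marginal laws of (2.5) started at $0$ are tight. Hence a stationary law $\pi$ exists. The diffusion is strong Feller and irreducible. By Doob's theorem [6, Chapter 4], $\pi$ is unique and the transition laws converge to it. The convergence is uniform on compact sets, since the transition laws at a positive time are continuous in total variation.

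Return to the given process, and let $t$ correspond to step $n$. Condition at the first visit in $[t-2A,t-A]$. If the exit has not yet occurred, apply the diffusion approximation from that visit. The event that it has not yet occurred differs from $\mathcal N$ by a probability tending to zero. Letting $n\to\infty$ and then $A\to\infty$ gives

$$\mathbf E[f(n^\beta X_n);\mathcal N]\to\pi(f)\mathbf P(\mathcal N).$$

Finally, $\mathbf P(\{X_j\to0\}\setminus\mathcal N)\to0$ as $n_0\to\infty$. This proves the remaining assertions of (a).

*Step 5. A positive pressure.* If $P_i(q)>0$ for some $i$, apply (2.4) to $\psi(v)=(\bar\theta+v)/|\bar\theta+v|$ with $\bar\theta\in\Omega_i$. It shows that $\int e^{qS_T}d\theta\to\infty$, so (1.3) fails. By condition 4, the stated equivalence is now proved.

Let $0<p<q$ be such that no $P_i(p)$ vanishes and at least one is positive. In case (b), any $p$ just below $q$ will do. We prove that the weights (II) satisfy

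$$\sum_k\mathbf Ew_k\le C+CJ,\qquad J=\bar w_0r_0^C,\tag{2.16}$$

uniformly in $s_*$, in the initial state and in large $n_0$.

Write

$$\mu(B)=\sum_k\mathbf E[w_k;z_k\in B],\qquad Q=\sum_k\mathbf E\bar w_k,\qquad O=\sum_kO_k.$$

By (A), $O\le C$. The total mass $|\mu|$ is finite, because $w_k\le Ce^{-|s_k-s_*|+\beta(q-p)s_k}(s_{k+1}-s_k)$ and $\beta q<1$.

Let $P_i(p)>0$, and put $B_R=\{\theta\in N_i,\ r\ge R\}$. For any fixed $C_1$ and large $T$, (2.4) gives

$$\mathbf 1_{N_i}\prec e^{-cT}e^{pS_T}\,\mathbf 1\{S_T\ge C_1,\ \varphi_T\theta\in N_i'\},$$

since the points with $S_T<C_1$ contribute only a constant to the integral. Apply (2.9) with $W=w\mathbf 1\{r\ge R,\ \ell<\varepsilon_1\}$. From a state counted on its right side, the next $T$ steps are good with probability at least $1/2$, provided that $R$ is large. For a suitable $C_1$, they lead to $z_{k+T}\in B_R$ with $w_{k+T}\ge\frac12w_ke^{pS_T(\theta_k)}$.

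The regular terms of $\mu(B_R)$ with $\ell_k<\varepsilon_1$ therefore add up to at most $Ce^{-cT}\mu(B_R)\le\frac12\mu(B_R)$. For the terms that are not regular, use (2.12) with exponent $p+m$. For every $m$ and all large $R$, we obtain

$$\mu(B_R)\le2O+C_mR^{-m}(Q+J),\tag{2.17}$$

where the exponent in $J$ depends on $m$.

We next bound $\mu\{\theta\in V_i\}$ by induction on $i$. If $P_i(p)<0$, sum (2.13) over $k$. If $P_i(p)>0$, the choice of $t_0$ gives

$$\mu\{\theta\in V_i\}\le C\big[\mu\{\theta\in V_{i-1}\}+\mu\{\theta\in N_i\}+Q+J\big].$$

Here $\mu\{\theta\in N_i\}\le\mu(B_R)+R^pQ$, and we apply (2.17) with one fixed $R$. The result is

$$|\mu|\le C(Q+O+J).\tag{2.18}$$

It remains to bound $Q$. If $P_i(p)>0\ge P_i(0)$, some ergodic measure on $\Omega_i$ gives $\rho$ a positive mean. So there is an orbit $u_j$ of $\Phi$ with directions in $\Omega_i$ and $|u_j|\ge ce^{cj}|u_0|$. Fix $|u_0|$ large.

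By (C), from $\{r\le R'\}$ the chain moves to within $|u_0|^{q/2}$ of $u_0$ with probability at least $c(R')$. By (B), from within $|u_j|^{q/2}$ of $u_j$ it moves to within $|u_{j+1}|^{q/2}$ of $u_{j+1}$ with probability at least $c$. This holds for any given finite range of $j$ once $n_0$ is large, because $G\to\Phi$ for bounded $|u|$ as $s\to\infty$. After $O(\ln R)$ such steps the chain is in $B_R$. Consequently

$$\mu\{r\le R'\}\le C(R')R^{C_2}\mu(B_R),\tag{2.19}$$

with $C_2$ independent of $R$ and $R'$.

Now $Q\le\mu\{r\le R'\}+(R')^{-p}|\mu|+O$. Insert (2.17)–(2.19) with $m=C_2+1$. Choosing first $R'$ and then $R$ large gives $Q\le\frac12Q+C(O+J)$. Together with (2.18), this proves (2.16).

Let $\varepsilon<\varepsilon_0$. If $\ell_k\le\varepsilon$ for all $k$, then (A) gives $\sum_kw_k\ge c\varepsilon^{p-q}$. Since $J\to0$ as $s_*\to\infty$, this event has probability at most $C\varepsilon^{q-p}$, uniformly in large $n_0$. On $\{X_j\to0\}$ it occurs for all large $n_0$. As $\varepsilon$ is arbitrary, (b) follows. ∎

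We now describe what replaces convergence. Call a basic set *inward* if $\rho$ has negative mean under all its invariant probabilities. Call an equilibrium $e$ of $\varphi_t$ an *outgoing ray* if $\rho(e)>0$, and put

$$\kappa_e=\frac{\operatorname{tr}(Db(e)|_{E^u})}{\rho(e)}.$$

The pressure of such a ray is $\rho(e)(p-\kappa_e)$. Inward sets have negative pressure for all $p>0$. We replace condition 4 by the following.

5. Every basic set is inward or an outgoing ray, and no orbit of $\varphi_t$ leads from one outgoing ray to another. The number $\kappa=\min_e\kappa_e$ is attained at exactly one ray, and $0<\kappa<q$.

An *excursion* is a solution of $\dot x=F(x)$ which leaves $0$ at time zero. It is followed until it returns to $0$ or leaves a fixed small ball. Its *height* is its greatest distance from $0$. For an excursion leaving along $e$, let $\theta(a)$ be its direction when it first reaches radius $a$. Let $c_a\in E^u$ be the projection of $\theta(a)-e$ along $E^{cs}\oplus\mathbf Re$.

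**Lemma 2.4.** Assume conditions 1–3 and 5, with $\varepsilon_0$ small and $L$ large.

(i) Every run of good steps splits into three consecutive, possibly empty, phases. In the first and third, $r_k$ and $\ell_k$ decrease geometrically, up to a constant factor. In the second, they increase geometrically and the direction stays near one outgoing ray. The same holds for orbits of $\Lambda_t$ near $0$.

(ii) Every excursion leaves along an outgoing ray $e$. On the excursions leaving along $e$, the measures $a^{-\kappa_e}dc_a$ converge as $a\to0$ to a measure $\mathbf n_e$. For small $a$, $\mathbf n_e\{\text{height}\ge a\}\asymp a^{-\kappa_e}$, and an excursion of height $a$ lasts at most $Ca^q$.

**Proof.** The directions form a pseudo-orbit of $\varphi_1$ with small errors. By the properties of the $V_i$, all but a bounded number of its steps belong to at most $l$ stretches, one near each of the basic sets visited. Suppose that two outgoing rays could both be visited, for arbitrarily small errors and neighborhoods. A limit would give a chain of connecting orbits between them. Transversality and the inclination lemma would then give a direct connection, contrary to condition 5. Near an inward set, $S_t\le-1$ for some fixed $t$. Near an outgoing ray, $S_1\ge c$. This proves (i), as well as the first and last assertions of (ii).

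Near $e$, use $\ln|x|$ as time and $(\theta,|x|^{\nu/3})$ as coordinates. By condition 1 the field is $C^2$, and $(e,0)$ is a hyperbolic equilibrium. The excursions leaving along $e$ form its unstable manifold. The section of this manifold at radius $a$ is a graph over $E^u$, with coordinate $c_a$.

The induced equation for $c_a$ has divergence $\kappa_e+O(|c_a|+a^{\nu/3})$, and both error terms decay exponentially backward in $\ln a$. By Liouville's formula, $a^{-\kappa_e}dc_a$ converges. The limit has density $\exp O(|c_a|+a^{\nu/3})$ with respect to $a^{-\kappa_e}dc_a$. By (i), an excursion which leaves the neighborhood of $e$ at radius $a$ has height comparable to $a$. This gives the estimate for $\mathbf n_e$. ∎

Let $\mathbf n$ be the measure $\mathbf n_e$ of the ray with $\kappa_e=\kappa$. Following Itô [15], take a Poisson point process of excursions with intensity $dt\times\mathbf n$. Run them in order, without pauses, and stop on reaching distance $\varepsilon$ from $0$. Since $\kappa<q$, the durations are summable. We obtain a continuous process $\Xi^\varepsilon$.

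**Theorem 2.2.** Assume conditions 1–3 and 5. For each $n$, let $X^{(n)}$ follow (1.1) from time $n$ on, with the same $F$, $\Sigma$ and noise bound. Suppose that $|X_n^{(n)}|\le Rn^{-\beta}$ for a fixed $R$. Then, for all small $\varepsilon$ outside a countable set, the process

$$t\mapsto X^{(n)}_{\lceil ne^t\rceil},\qquad t\ge0,$$

stopped on reaching distance $\varepsilon$ from $0$, converges in law to $\Xi^\varepsilon$, uniformly on bounded time intervals.

The limit depends only on $F$. In particular, the covariance of the noise does not appear in it.

**Proof.** The paths are uniformly Lipschitz up to vanishing errors, and their martingale parts tend to zero. They are therefore tight, and every subsequential limit $\Xi$ solves $\dot x=F(x)$ near $0$. Let $\tau_\varepsilon$ denote the hitting time of radius $\varepsilon$, where $\varepsilon$ is much smaller than $\varepsilon_0$. We identify $\Xi$ through its excursions.

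*Step 1. Time spent near the root.* Choose $p>\kappa$ smaller than $q$ and smaller than every other $\kappa_e$. Then (2.16) applies, and $J\to0$ uniformly in $s_*$ as $n_0\to\infty$ with $r_0$ bounded. Taking $s_*=s_0$, we see that from such a start $\mathbf P\{\tau_\varepsilon>1\}\le C\varepsilon^{q-p}$ for large $n_0$.

Now consider any start in the ball of radius $\varepsilon$. By Lemma 2.4(i), a run of good steps within $\{r\ge R',\ \ell\le2\varepsilon\}$ satisfies

$$\sum_k\ell_k^q\le C\varepsilon^q,\qquad\sum_kr_k^{-1}\le C/R'.\tag{2.20}$$

By (B), with probability at least $1-C/R'$ the chain leaves this region by good steps, within time $C\varepsilon^q$. Hence, for small $\varepsilon$, we have $\mathbf P\{\tau_\varepsilon>2\}\le3/4$ from every sufficiently late start. So $\tau_\varepsilon$ has exponential tails, uniformly for large $n$.

Before the exit, the sum in (2.16) is comparable to the integral of $e^{-|s-s_*|}\ell^{p-q}$, where $\ell=\ell_k$ on $[s_k,s_{k+1})$. In the limit, $\ell$ is at most $C|\Xi|$. Fatou's lemma therefore bounds the expected integral of $|\Xi|^{p-q}\mathbf 1\{t<\tau_\varepsilon\}$ over each unit time interval by a constant. Apply this with a slightly smaller $p$, and use Hölder's inequality and the tails of $\tau_\varepsilon$. We get

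$$\mathbf E\int_0^{\tau_\varepsilon}|\Xi(t)|^{p-q}\,dt<\infty.\tag{2.21}$$

In particular, the time which $\Xi$ spends at $0$ before $\tau_\varepsilon$ has Lebesgue measure zero.

*Step 2. The intensity of excursions.* Let $I_\varepsilon(A)$ be the expected number of excursions of $\Xi$ in a set $A$ which start before $\tau_\varepsilon$. For now, consider only levels at which $\varepsilon\mapsto\tau_\varepsilon$ is almost surely continuous. This excludes countably many levels.

Fix an outgoing ray $e$ and a radius $a$ much smaller than $\varepsilon$. For $x=e^{-\beta s}u$ with direction near $e$ and $|x|\asymp a$, follow $\Lambda$ to the sphere of radius $a$. Let $\vartheta(z)$ be the signed flow time to that sphere, and let $\Psi(z)\in E^u$ be the coordinate $c_a$ of the crossing point. Let $W(z)$ be $\max(1-|\vartheta|,0)$, multiplied by a Lipschitz cutoff in the crossing direction which equals one near $e$. Let $k_\varepsilon$ be the first block whose deterministic path $\Lambda_tx$, $0\le t\le1$, reaches radius $\varepsilon$.

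For continuous $f\ge0$ supported near $0\in E^u$, we have, along the chosen subsequence,

$$\mathbf E\sum_{k<k_\varepsilon}W(z_k)f(\Psi(z_k))\to\int f(c_a)\,dI_\varepsilon.\tag{2.22}$$

The integral is over the excursions which leave along $e$ and are still near $e$ at radius $a$. Indeed, by Lemma 2.4 these make all the crossings in question. During each crossing, successive values of $\vartheta$ differ by $1+o(1)$, so the weights add up to $1+o(1)$. The sums are uniformly integrable, being at most $C(a,f)(1+\tau_{2\varepsilon})$. By (2.7) and (2.12), the terms with $k$ not regular contribute $o(1)$, because $r_k\ge cae^{\beta s_k}$ on the support of $W$.

We now sharpen the proof of (2.9). On $E_j(t)$, regard $\Psi(z_k)$ as a function of $y=Y_{j+1}$. The derivative of $\Psi$ on $M$ is close to the projection onto $E^u$, followed by an invertible map with bounded inverse. By Lemma 2.2(iii), $y\mapsto\Psi(z_k)$ is therefore a submersion, with bounds that are uniform in the metric $\Delta$ and independent of $a$.

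For small $v\in E^u$, take at each $y$ the shortest tangent vector which the derivative of this submersion sends to $v$. In the charts of Lemma 2.2, this vector field has size and Lipschitz constant $O(|v|)$. Its time-one map is injective and adds $v$ to $\Psi$. It moves points by $O(|v|)$ and has Jacobian $e^{O(|v|)}$.

Use this change of variables in place of (2.2), with $\delta'=C|v|$. The second and third effects in the proof of (2.9) cost a factor $1+O(|v|)$. The first now costs $1+o(1)$ as $n\to\infty$, since

$$r_i\ge c\max\big(e^{(k-i)/K},\ C^{-(k-i)}r_k\big),\qquad j\le i<k,$$

and $r_k\to\infty$. The value of $W$ changes by $O(|v|)$. The condition $k<k_\varepsilon$ becomes at worst $k<k_{\varepsilon'}$, for any $\varepsilon'\ge\varepsilon e^{C|v|}$. Summing over $k$ and using (2.22), we get

$$\int f(c_a)\,dI_\varepsilon\le(1+C|v|)\int f(c_a-v)\,dI_{\varepsilon'},\tag{2.23}$$

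with $C$ independent of $a$. This inequality between measures extends to Borel $f\ge0$.

Let $A$ and $B$ be relatively compact Borel sets of excursions leaving along $e$. Their images $A_a$ and $B_a$ under $c_a$ shrink to $0$ as $a\to0$. In (2.23), take for $f$ the indicator of $A_a\cap(B_a-v)$, and integrate over $v$. With $|\cdot|$ denoting Lebesgue measure, this gives

$$I_\varepsilon(A)\,|B_a|\le(1+o(1))\,|A_a|\,I_{\varepsilon'}(B).$$

Multiply by $a^{-\kappa_e}$, let $a\to0$, and then let $\varepsilon'\downarrow\varepsilon$. We obtain $I_\varepsilon(A)\mathbf n_e(B)\le\mathbf n_e(A)I_\varepsilon(B)$. Exchanging $A$ and $B$ gives equality. Thus

$$I_\varepsilon=\sum_e\lambda_e\mathbf n_e$$

for some constants $\lambda_e\ge0$.

An excursion of height at least $a$ contributes at least $ca^p$ to the integral in (2.21). Hence $\lambda_ea^{p-\kappa_e}$ stays bounded as $a\to0$. By the choice of $p$, only the ray with $\kappa_e=\kappa$ can have $\lambda_e>0$.

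Exactly one excursion of height at least $\varepsilon$ starts before $\tau_\varepsilon$. Its law is therefore $\mathbf n(\,\cdot\mid\text{height}\ge\varepsilon)$. The same identification at a larger level shows that every $\varepsilon$ at which the hitting time of $\mathbf n$-almost every excursion is continuous is an allowed level. So the countable exceptional set can be chosen to depend only on $\mathbf n$.

*Step 3. Independence.* Steps 1 and 2 apply to every sequence of late starts with $r_0$ bounded. The convergence of the law of the first large excursion is therefore uniform over such starts.

Fix an allowed level $a<\varepsilon$. Consider an excursion of height at least $a$ which has returned to a radius $a'$ much smaller than $a$. With probability tending to one, its steps at macroscopic distance were good, and it is in the third phase of Lemma 2.4. By (2.20), with probability at least $1-C/R'$ it then reaches $\{r\le R'\}$ without exceeding radius $Ca'$. Apply the uniform convergence from this stopping time, and let $R'\to\infty$.

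It follows that the successive excursions of $\Xi$ of height at least $a$, up to the first one reaching $\varepsilon$, are independent with law $\mathbf n(\,\cdot\mid\text{height}\ge a)$. Since $\Xi$ spends no time at $0$, their concatenation converges uniformly to the stopped path as $a\to0$. The same description holds for $\Xi^\varepsilon$. The two laws coincide. ∎

## 3 LOCK-IN AND PERSISTENT FLUCTUATIONS IN URN SCHEMES

For the urn of Section 1, up to a shift of the time index,

$$F(x)=f(\Theta+x)-\Theta-x,\qquad\Sigma=\operatorname{diag}f-ff^*,$$

on the space of vectors whose coordinates add up to zero. The term $-x$ belongs to the remainder in condition 1. If $\Theta$ is interior to the simplex, condition 2 follows from condition 1.

**Corollary 3.1.** Let $\Theta$ be an interior root satisfying conditions 1, 3 and 4, and suppose that all $f_i$ are positive everywhere. For any initial composition, the urn converges to $\Theta$ with positive probability if and only if (1.3) holds. Given this convergence, the deviation of the proportions from $\Theta$, multiplied by $n^{1/(1+\gamma)}$, converges in law to $\pi$.

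**Proof.** For large $n$, a composition within $O(1/n)$ of $\Theta$ is reached with positive probability. Apply Theorem 2.1. ∎

For three colors the criterion is explicit. Regard $b$ and $\rho$ as scalar functions of the polar angle $\alpha$. Suppose that $b$ has zeros, that they are simple, and that $\rho$ does not vanish at them. The pressure at a zero $\alpha_i$ is $p\rho(\alpha_i)-\max(b'(\alpha_i),0)$. Apart from cases of equality, the root is attainable exactly when

$$(1-\gamma)\rho(\alpha_i)<b'(\alpha_i)\quad\text{at every zero with }\rho(\alpha_i)>0.\tag{3.1}$$

If all these $b'(\alpha_i)$ are positive, no two outgoing rays are connected. Theorem 2.2 then applies whenever the smallest ratio $b'(\alpha_i)/\rho(\alpha_i)$ is attained once and is less than $1-\gamma$.

As an example, let $F=h$ near the root, with

$$\rho(\alpha)=\cos\alpha,\qquad b(\alpha)=\kappa\sin\alpha,\qquad\kappa>0.$$

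An imbalance near the direction $\alpha=0$ grows, turns, and is removed along the direction $\alpha=\pi$. Apart from these two rays, the orbits of $h$ are the loops

$$|x|^\kappa=H^\kappa|\sin\alpha|,$$

where $H$ is the height. They do not depend on $\gamma$. For $0<|\alpha|<\pi$,

$$\mathcal T(\alpha)=\frac1\kappa\,|\sin\alpha|^{-q/\kappa}\int_{|\alpha|}^\pi(\sin a)^{q/\kappa-1}\,da.$$

Thus every direction except $\alpha=0$ leads to the root in finite time, and (1.3) holds exactly when $\gamma>1-\kappa$.

If $\gamma>1-\kappa$, the market can lock into this unstable state, and it then does so at the rate $n^{-1/(1+\gamma)}$.

If $\gamma<1-\kappa$, it almost surely does not. A large market started at $\Theta$ runs through a random succession of loops, each equally likely to lie on either side of the axis. Here $c_a=\pm(a/H)^\kappa$, so

$$\mathbf n\{H>y\}=2y^{-\kappa}.$$

The duration of a loop is proportional to $H^q$. Until the path leaves the neighborhood, its visits to $\Theta$ therefore form the closed range of a stable subordinator of index $\kappa/(1-\gamma)$.

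## 4 CONCLUSIONS

Kaniovski and Pflug [16] found that a sharper cusp at a stable root gives faster convergence. With three or more colors, the exponent can also decide whether convergence occurs at all. In the example of Section 3 with $\kappa<1$, lowering $\gamma$ leaves the orbits unchanged and speeds up convergence until $\gamma$ reaches $1-\kappa$. Below that value the root is unattainable, and the randomness of individual choices remains visible at the macroscopic level, however large the urn is.

Under conditions 1–4, the dividing line in every dimension is the integrability of the settling time. We have not treated the critical case $P_i(q)=0$, direction flows outside (H), or mean fields that are singular along hypersurfaces. The random limit dynamics has been identified only near the root and under condition 5.
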